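# Quadratically Convergent Cycles of Explicit I-Projections

Claude

*Autonomous unpublished manuscript*

For a linear family that contains a positive distribution and is defined by $k$ constraints in general position, we construct a fixed cycle of explicit I-projections that converges quadratically from every positive reference distribution. The cycle acts on an extension of the $k$th power of the sample space. For almost every such family on at least $2k+1$ points, no smaller power permits superlinear convergence. The families for which the first power suffices are determined.

*AMS subject classifications.* 62B10, 65K10.

*Key words and phrases.* Generalized iterative scaling, I-projection, extension of the sample space, quadratic convergence, generalized variance.

## 1. Introduction

Let $\mathscr X$ be a finite set and let $g=(g_1,\dots,g_k)$, $k\ge1$, consist of linearly independent functions on it. Consider the linear family of probability distributions (PD's)

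$$\mathscr L=\Big\{P:\sum_xP(x)g(x)=0\Big\}.\tag{1}$$

Moment constraints $\mathsf E f_i=a_i$ correspond to $g_i=f_i-a_i$. We assume throughout that $\mathscr L$ contains an everywhere positive PD. Given a positive PD $Q$, one seeks its I-projection $P^*$, the minimizer of the I-divergence $I(P\|Q)$ over $\mathscr L$. It is the only member of $\mathscr L$ in the exponential family

$$\mathscr E=\{c_\theta\,Qe^{\theta\cdot g}:\theta\in\mathbb R^k\}.\tag{2}$$

Csiszár [4] observed that Darroch and Ratcliff's algorithm [5] for this problem alternates two explicit I-projections on an extended sample space. One fixes a marginal and the other a conditional distribution. This raises the question of how much faster the iteration can become if the extension and the explicit projections are chosen as well as possible, in advance of $Q$.

The general guarantees for iterated I-projections give linear convergence; cf. Luo and Tseng [9] and Eckstein and Lakhal [6]. Salakhutdinov, Roweis and Ghahramani [12] point out that generalized iterative scaling resembles Newton's method when its rate matrix is small, and they propose a preprocessing based on the covariance at the unknown solution. One-cycle convergence from the uniform distribution is known for decomposable models and some generalizations of them; cf. Haberman [7] and Coons, Langer and Ruddy [1].

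We show that, for constraints in general position, a single cycle can be quadratically convergent for all positive $Q$ at once. The extension carries $k$ independent copies of the original variable. A lower bound on the number of copies, valid for auxiliary spaces of any finite size and cycles of any length, comes from the factorization of the determinant of the covariance matrix of $g$. It shows that $k$ copies are generically necessary when $|\mathscr X|\ge2k+1$. With one copy, as in [4], superlinear convergence is possible exactly when this determinant splits into linear factors.

The construction uses the idea that products of orthogonal projections can imitate other contractions when there is spare room; cf. Oikhberg [11]. The difficulty here is that the inner product depends on $P^*$, whereas the cycle must not.

## 2. The results

### 2.1. Statements

Partition a finite set $\mathscr Z$ into blocks $B_i$, and each block into cells $B_{ij}$. Let $a_{ij}>0$ with $\sum_ja_{ij}=1$. The PD's $R$ satisfying $R(B_{ij})=a_{ij}R(B_i)$ for all $i,j$ form a *conditional family*; cf. Cramer [2]. The I-projection of a positive $R$ on this family is explicit:

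$$R'(z)=c\,R(z)\,\frac{a_{ij}}{R(B_{ij})}\prod_l\Big(\frac{R(B_{il})}{a_{il}}\Big)^{a_{il}},\qquad z\in B_{ij}.\tag{3}$$

Indeed, $R'$ satisfies the constraints, and $\log(R'/R)$ has the same mean under all members of the family. The two families of [4] are the extreme cases of a single block (*marginal type*) and of one-point cells (*fibre type*).

A *scheme with $r$ copies* for $\mathscr L$ has two ingredients, neither depending on $Q$. The first is a finite set $\mathscr Z$ mapped onto $\mathscr X^r$, with a positive PD $W(\cdot|\mathbf x)$ on the fibre over each $\mathbf x=(x_1,\dots,x_r)$. For $z$ in this fibre write

$$\tilde P(z)=P(x_1)\cdots P(x_r)W(z|\mathbf x),\qquad \gamma(\mathbf x)=g(x_1)+\dots+g(x_r).\tag{4}$$

The second is a finite list of linear families on $\mathscr Z$, each containing $\tilde P$ for all $P\in\mathscr L$. Starting from $R_0=\tilde Q$, we obtain $R_{n+1}$ from $R_n$ by I-projecting on these families in turn.

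A scheme is *explicit* if all its families are conditional families. It is *admissible* if each is either a conditional family or defined by one arbitrary linear constraint. It is *superlinear* if $\|R_n-\tilde P^*\|^{1/n}\to0$ for every positive $Q$.

We say that $\mathscr L$ is *in general position* if every subset of $g(\mathscr X)$ whose affine hull contains $0$ spans $\mathbb R^k$. For fixed $f$ with $1,f_1,\dots,f_k$ linearly independent, this holds for all $a$ outside finitely many hyperplanes.

**Theorem 1.** *If $\mathscr L$ is in general position, there is an explicit scheme with $k$ copies such that, for every positive $Q$, we have $R_n=\tilde P_n$ with $P_n\in\mathscr E$, $P_n\to P^*$ and*

$$I(P^*\|P_{n+1})\le C\,I(P^*\|P_n)^2,\qquad n\ge0.\tag{5}$$

*The constant $C$ does not depend on $Q$.*

Let $V=\{v:\sum_xv(x)g(x)=0\}$ be the linear span of $\mathscr L$. For $v\in V$ put

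$$G(v)=\sum_xv(x)g(x)g(x)^{\mathsf T},\qquad\Delta(v)=\det G(v).$$

Then $\Delta$ is a nonzero form of degree $k$ on $V$. Let $\rho(\mathscr L)$ be the largest degree of its irreducible factors over $\mathbb C$. This number does not depend on the representation (1).

**Theorem 2.**

*(i) Every superlinear admissible scheme has at least $\rho(\mathscr L)$ copies.*

*(ii) If $\rho(\mathscr L)>1$, no scheme using only families of marginal and fibre type is superlinear, whatever its number of copies.*

*(iii) Let $|\mathscr X|\ge2k+1$. Then $\rho(\mathscr L)=k$ if $\mathscr X\subset\mathbb R$ and $g_i(x)=x^i-a_i$. The same holds for Lebesgue almost every $g$ for which $\mathscr L$ has a positive member.*

For almost every $g$, any $k$ of the vectors $g(x)$ are linearly independent, which implies general position. Thus, in the generic case of (iii), *the least number of copies is exactly $k$*.

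**Theorem 3.** *The following are equivalent, without any assumption of general position.*

*(a) Some admissible scheme with one copy is superlinear.*

*(b) Some explicit scheme with one copy satisfies the conclusion of Theorem 1, with $C$ allowed to depend on $Q$.*

*(c) $\rho(\mathscr L)=1$.*

*(d) The $g_i$ in (1) can be chosen to be uncorrelated under every $P\in\mathscr L$.*

*(e) $\mathscr L$ can be defined by constraints*

$$\sum_{x\in A}\frac{P(x)}{s_A(x)-\zeta}=0,\qquad A\in\mathscr A,\ \zeta\in T_A.\tag{6}$$

*Here any two members of $\mathscr A$ are disjoint or nested subsets of $\mathscr X$, the real function $s_A$ is constant on each member of $\mathscr A$ properly contained in $A$, and $T_A$ is a finite set of reals not attained by $s_A$ on $A$.*

### 2.2. Linearization

Let $\mathscr F$ be a linear family on $\mathscr Z$ with a positive member $\pi$. Let $\Phi$ be its *constraint space*, the set of functions with mean $0$ under all members. Write $\pi[u]=\pi e^u/\mathsf E_\pi e^u$. The I-projection of $\pi[u]$ on $\mathscr F$ is $\pi[u+\varphi]$, where $\varphi\in\Phi$ is the unique solution of

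$$\mathsf E_\pi(\psi e^{u+\varphi})=0\quad\text{for all }\psi\in\Phi.$$

By the implicit function theorem, the projection therefore acts as

$$u\mapsto u+\varphi=u-\Pi u+O(|u|^2),\tag{7}$$

where $\Pi$ is the orthogonal projection on $\Phi$ in $L^2(\pi)$. The estimate is uniform when $\pi$ stays in a compact subset of $\mathscr F$ on which $\mathsf E_\pi\psi^2>0$ for all nonzero $\psi\in\Phi$. This subset may contain PD's with zeros.

We shall use two facts from [3]. An I-projection on a linear family does not increase $I(\pi\|\cdot)$ for any member $\pi$. By Theorem 3.2 there, cyclic I-projections of a positive PD on finitely many linear families on a finite set converge to its I-projection on their intersection, if this is nonempty.

### 2.3. Proof of Theorem 1

Take $r=k$ and scale $g$ so that $\sqrt k\,|\gamma_i|<1$. Expectations refer to $\tilde P$, where $P\in\mathscr L$ plays the role of the unknown $P^*$. General position makes $G(P)$ positive definite on all of $\mathscr L$. Put

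$$M=\mathsf E\gamma\gamma^{\mathsf T}=kG(P),\qquad S=\mathrm{Id}-M.$$

A step of generalized iterative scaling will multiply the parameter error by $S$, to first order. We shall store the trace left by such steps in auxiliary variables, invert $M$ there, and feed the result back.

**Three functions on $\mathscr X^k$.** Let $h(\mathbf x)=c\det(g(x_1),\dots,g(x_k))^2$, with $c>0$ so small that $h\le1$. By the Cauchy–Binet formula,

$$H=\mathsf Eh=c\,k!\,\Delta(P)>0.$$

The entries of $HM^{-1}$ are forms of degree $k-1$ in $P$. Hence there is a matrix-valued function $K(\mathbf x)$ with $\mathsf EK=HM^{-1}$ for all $P\in\mathscr L$.

There is also a function $b(\mathbf x)$ such that

$$b=0\ \text{ wherever }h=0,\qquad\mathsf Eb=1\ \text{ for all }P\in\mathscr L.\tag{8}$$

Indeed, for each proper subspace $N\subset\mathbb R^k$, general position provides a linear functional $\ell_N$ equal to $1$ on $g(\mathscr X)\cap N$. With $N_j$ the span of $g(x_1),\dots,g(x_{j-1})$, set

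$$b(\mathbf x)=\prod_{j=1}^k\big(1-\ell_{N_j}(g(x_j))\big).$$

If $h=0$, some $g(x_j)$ lies in $N_j$, and so $b=0$. Averaging successively over $x_k,\dots,x_1$ gives $\mathsf Eb=1$.

**The extension.** Conditionally on $\mathbf x$, we generate a Markov chain $A_0,\dots,A_m$ of finite-valued variables, with $A_0$ and $A_m$ constant. Its possible paths and their probabilities define $\mathscr Z$ and $W$. Each $A_t$ is a list of variables called *registers*, which are conditionally independent given $\mathbf x$. To pass from $A_{t-1}$ to $A_t$, we create, discard or randomly transform one register, and copy the others.

At stage $t$ we first project on the family of fibre type that fixes, as under $W$, the conditional law of $(A_0,\dots,A_{t-1})$ given $(\mathbf x,A_t,\dots,A_m)$. Suppose that the current PD is $\tilde P[u]$ with $u$ a function of $(\mathbf x,A_{t-1})$. By (3) and the Markov property, this projection acts exactly as

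$$u\mapsto\mathsf E(u\mid\mathbf x,A_t).\tag{9}$$

We may then perform some *balancing* projections involving $A_t$. They use the following variables.

A *scaling variable* $Y$ takes the $2k$ values $\pm\sqrt k\,e_i$, where $e_i$ are the unit vectors, with conditional probabilities $(1\pm\sqrt k\,\gamma_i(\mathbf x))/2k$. Thus

$$\mathsf E(Y|\mathbf x)=\gamma,\qquad\mathsf E(YY^{\mathsf T}|\mathbf x)=\mathrm{Id},$$

and $Y$ is uniform under each $\tilde P$, $P\in\mathscr L$. To balance $Y$ is to project on the family in which $Y$ is uniform. We balance $\sigma Y$ in the same way, where $\sigma$ is an independent fair sign.

An *$h$-sign* $\tau$ takes each of the values $\pm1$ with conditional probability $h(\mathbf x)/2$, and is $0$ otherwise. To balance it is to project on the conditional family $R(\tau=1)=R(\tau=-1)$. Fair signs are balanced likewise, with $h$ replaced by $1$.

Every balancing constraint has a conditional mean, given $\mathbf x$, that is a linear function of $\gamma$. Also, (9) preserves conditional means. Consequently a cycle started at $u=\theta\cdot\gamma$ ends *exactly* at some $u=\theta'\cdot\gamma$, which proves $R_n=\tilde P_n$ with $P_n\in\mathscr E$.

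It remains to make the linear part of $\theta\mapsto\theta'$ vanish for every $P$. We follow the linear part of $u$ through (7) and (9). It always consists of a *main term*, linear in $\gamma$, and one term for each register, called its *content*. The content is a function of $\mathbf x$ and that register, with conditional mean $0$ given $\mathbf x$. It is therefore orthogonal to every function of $\mathbf x$ and the other registers. A new register has content $0$, and discarding a register deletes its content.

**Four moves.** Only the first move changes the main term, and none changes the content of another register.

*Scaling.* Let the main term be $\theta\cdot\gamma$, and let a register $Y$ have content $w\cdot(Y-\gamma)$. Balance $Y$. The constraint space is spanned by the orthonormal coordinates of $Y$ and by the even functions of $Y$ with mean $0$. The latter are orthogonal to $Y$ and have conditional mean $0$, so they contribute nothing. Since $\mathsf E(Yu)=M\theta+Sw$, formula (7) gives

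$$(\theta,w)\mapsto\big(S(\theta-w),\,-M(\theta-w)\big).\tag{10}$$

*Imitation.* Let a fair sign $\sigma$ have content $\sigma\,w\cdot\gamma$. Adjoin a fresh $Y$ to this register and balance $\sigma Y$. As $\mathsf E(\sigma Yu)=Mw$, the content becomes $\sigma(w\cdot\gamma-Mw\cdot Y)$. Dropping $Y$ from the register then leaves

$$\sigma\,(Sw)\cdot\gamma.\tag{11}$$

*Transfer.* We replace a register $U$ by a register $U'$ with a prescribed conditional law. Let $\alpha_i(\mathbf x,U)$ and $\beta_i(\mathbf x,U')$ be finitely many functions with conditional mean $0$. Assume that, for each $\mathbf x$, every linear relation holding almost surely among the $\alpha_i$ also holds among the $\beta_i$. Then for all small $\varepsilon>0$ we can arrange that

$$\mathsf E(\alpha_i\mid\mathbf x,U')=\varepsilon\beta_i.$$

To see this, fix $\mathbf x$, let $\Lambda$ be the linear map with $\Lambda\alpha_i=\beta_i$, and let $\{\eta_l\}$ be an orthonormal basis of the span of the $\alpha_i$. Couple $U$ and $U'$ by the density

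$$1+\varepsilon\sum_l\eta_l(U)(\Lambda\eta_l)(U')$$

relative to the product of their laws. For small $\varepsilon$ this density is positive, and it has the required marginals and conditional expectations. By (9), a content $\sum c_i(\mathbf x)\alpha_i$ becomes $\varepsilon\sum c_i(\mathbf x)\beta_i$. We denote this move by $\alpha\to\varepsilon\beta$. The coupling does not depend on $P$, although the $c_i$ may.

*Averaging.* Let $\tau$ be a vector of $k$ conditionally independent $h$-signs, with content $c(\mathbf x)\cdot\tau$. Transfer $\tau\to\varepsilon(\tau'+\tau'')$, where $\tau',\tau''$ are conditionally independent vectors of the same kind. Balance each coordinate of $\tau''$. With $\bar c=\mathsf E(hc)/\mathsf Eh$, the content is now

$$\varepsilon\,c\cdot\tau'+\varepsilon\,(c-\bar c)\cdot\tau''.$$

The transfer $(\tau',\tau'')\to\varepsilon(\tau,-\tau)$, to a new register $\tau$, turns this into

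$$\varepsilon^2\,\bar c\cdot\tau.\tag{12}$$

These transfers are legitimate, because the signs are linearly independent where $h>0$ and all vanish where $h=0$. For a vector $\xi$ of independent fair signs, the same move has $\bar c=\mathsf Ec$.

**Computing in a register.** Start with content $w\cdot\xi$, where $w$ does not depend on $\mathbf x$. Each of the following procedures returns a content of the same form.

1. Transfer $\xi\to\varepsilon K^{\mathsf T}\xi$ and average. This multiplies $w$ by $\varepsilon^3HM^{-1}$.

2. Transfer $\xi\to\varepsilon(b/h)\tau$, with $0/0=0$, and average. By (8) the content is $\varepsilon^3H^{-1}w\cdot\tau$. Transfer $\tau\to\varepsilon b\,\xi$, which (8) permits, and average again. In all, $w$ is multiplied by $\varepsilon^6H^{-1}$.

3. Transfer $\xi\to\varepsilon\sigma\gamma$ and perform $\nu$ imitation moves. Then transfer $\sigma\to\varepsilon\gamma\cdot\xi$, obtaining $\varepsilon^2(\gamma\gamma^{\mathsf T}S^\nu w)\cdot\xi$, and average. This multiplies $w$ by $\varepsilon^4MS^\nu$.

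For each $\mathbf x$ the coordinates of $Y-\gamma$ are linearly independent. We may therefore transfer $Y-\gamma\to\varepsilon\xi$, apply procedures 1 and 2 twice each and procedure 3 once, and finally transfer $\xi\to-\varepsilon(Y-\gamma)$ to a new scaling variable. The total effect on the content $w\cdot(Y-\gamma)$ is

$$w\mapsto-\varepsilon^{24}M^{-1}S^\nu w.\tag{13}$$

The transfers involved do not depend on $\nu$. Thus we can fix a large integer $\nu$ and take $\varepsilon^{24}=1/\nu$.

**The cycle.** Begin with the main term $\theta\cdot\gamma$. For $j=1,\dots,\nu$, create a scaling variable and balance it. By (10), the main coefficient becomes $S^\nu\theta$, and the $j$th register has coefficient $-MS^{j-1}\theta$. Apply (13) to each register, obtaining the coefficients

$$w_j=\nu^{-1}S^{\nu+j-1}\theta.$$

Now, for $j=1,\dots,\nu$, balance the $j$th register and discard it. By (10) and induction, the main coefficient after the $j$th of these steps is

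$$(1-j/\nu)\,S^{\nu+j}\theta.$$

For $j=\nu$ it is $0$, whatever $P$ is.

The Gram matrices of the balancing constraints are positive definite on the whole compact set $\mathscr L$, and (9) is exact. Hence there are $C_1,\delta>0$, independent of the positive $P\in\mathscr L$, such that

$$|\theta'|\le C_1|\theta|^2\quad\text{for }|\theta|\le\delta.\tag{14}$$

**Convergence.** Every $R$ in the intersection of our families has conditional law $W$ given $\mathbf x$, and makes the scaling variables that we balanced uniform. Thus $\mathsf E_R\gamma=0$. Since $\log(\tilde P^*/\tilde Q)$ is an affine function of $\gamma$,

$$I(R\|\tilde Q)=I(R\|\tilde P^*)+I(\tilde P^*\|\tilde Q).$$

So $\tilde P^*$ is the I-projection of $\tilde Q$ on the intersection, and $P_n\to P^*$.

Write $P_n=P^*[\theta_n\cdot g]$ and

$$I_n=I(P^*\|P_n)=\log\mathsf E_{P^*}e^{\theta_n\cdot g}.$$

The last expression is convex in $\theta_n$, and $G$ is uniformly positive definite on $\mathscr L$. Hence, with positive constants independent of $Q$,

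$$c_2\min(|\theta_n|,\delta)^2\le I_n\le C_2|\theta_n|^2.$$

If $|\theta_n|\le\delta$, (5) follows from (14). Otherwise $I_{n+1}\le I_n\le I_n^2/(c_2\delta^2)$. ∎

### 2.4. Proof of Theorem 2

The constraint space of a conditional family has a basis that is orthogonal under all its members. To obtain one, take within each block $B_i$ an orthogonal basis, for the weights $a_{ij}$, of the functions of the cell that have mean $0$. Such a basis function has squared norm proportional to $R(B_i)$.

Given an admissible scheme, list these bases and the single constraints in order as $\varphi_1,\dots,\varphi_s$. Extend (4) to $v\in V$, and put

$$\langle\varphi,\psi\rangle_v=\sum_z\tilde v(z)\varphi(z)\psi(z),\qquad N_t(v)=\langle\varphi_t,\varphi_t\rangle_v.$$

Each $N_t$ is a nonzero form of degree $r$ on $V$. Let $T(v)$ be the composition, for $t=1,\dots,s$, of the operators

$$u\mapsto u-\varphi_t\,\langle\varphi_t,u\rangle_v/N_t(v).\tag{15}$$

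By (7), $T(P)$ is the derivative of one cycle at $\tilde P$, for each positive $P\in\mathscr L$. We claim that superlinearity implies

$$T(P)^{|\mathscr Z|}(\theta\cdot\gamma)=0\quad\text{for all }\theta\text{ and all positive }P\in\mathscr L.\tag{16}$$

Suppose that this fails for some $P$ and $\theta$. The functions $u$ with mean $0$ under $\tilde P$ serve as coordinates for the positive PD's $\tilde P[u]$. Decompose $u=u_0+u_1$ along the invariant subspaces on which $T=T(P)$ is nilpotent and invertible, respectively. Choose $\delta>0$ and norms on these subspaces so that

$$|Tu_1|\ge4\delta|u_1|,\qquad|Tu_0|\le\delta|u_0|.$$

Since (16) fails, $\theta\cdot\gamma$ has a nonzero second component, and so lies in a cone $|u_0|\le\kappa|u_1|$ with $\kappa\ge1$. For small $u$ in this cone, both components of the nonlinear remainder have norm at most $\delta|u_1|$. The image $u'$ under one cycle then satisfies

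$$|u_1'|\ge3\delta|u_1|,\qquad|u_0'|\le2\delta\kappa|u_1|,$$

and so remains in the cone.

Take $Q=P[t\theta\cdot g]$ with small $t\ne0$; its I-projection is $P$. All iterates stay close to $\tilde P$, because $I(\tilde P\|R_n)$ does not increase. Therefore $\|R_n-\tilde P\|\ge c(3\delta)^n$ with $c>0$. This contradiction proves (16).

The operator $T(v)$ is rational and homogeneous of degree $0$. Thus (16) extends to complex $\theta$, and to every $v$ in the complexification $V_{\mathbb C}$ at which no $N_t$ vanishes.

Suppose that some irreducible factor of $\Delta$ divides none of the $N_t$. Then there is such a $v$ with $\Delta(v)=0$. Choose $\theta\ne0$ with $G(v)\theta=0$. This equation says that the function $v'=(\theta\cdot g)v$ belongs to $V_{\mathbb C}$.

The form $v\mapsto\sum_z\tilde v(z)\varphi_t(z)$ vanishes on $\mathscr L$, hence on $V_{\mathbb C}$. Differentiating it at $v$ in the direction $v'$ gives

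$$\langle\varphi_t,\theta\cdot\gamma\rangle_v=0.$$

Thus every operator (15) fixes the nonzero function $\theta\cdot\gamma$, contrary to (16). We conclude that *each irreducible factor of $\Delta$ divides some $N_t$*, which proves (i).

For a family of marginal type, $N_t$ is proportional to $(\sum_xv(x))^r$. For one of fibre type, it is proportional to $\tilde v(z)$ for a point $z$ of the relevant block. Both are products of linear forms, which proves (ii).

For (iii), consider first the power moments $m_j=\sum_xv(x)x^j$. On the affine hull of $\mathscr L$, the moments $m_0=1,m_1,\dots,m_k$ are fixed. Since $|\mathscr X|\ge2k+1$, the moments $m_{k+1},\dots,m_{2k}$ are independent affine coordinates there. Moreover $\Delta$ equals the Hankel determinant

$$D_k=\det(m_{i+j})_{0\le i,j\le k}.$$

This polynomial in the $k$ free moments contains the term $\pm m_{k+1}^k$, so it has degree $k$. It suffices to prove that it is irreducible, and we may assume $k\ge2$.

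The polynomial $D_k$ has degree one in $m_{2k}$, with coefficient $D_{k-1}\not\equiv0$. If it were reducible, it would have a nonconstant factor dividing $D_{k-1}$. The set $\{D_k=D_{k-1}=0\}\subset\mathbb C^k$ would then have dimension at least $k-1$. We show that its dimension is smaller.

At each point of this set there is a nonzero vector $(p_0,\dots,p_{k-1})$ with

$$\sum_jp_jm_{i+j}=0,\qquad i=0,\dots,k.\tag{17}$$

Indeed, take a null vector of the larger Hankel matrix. If its last coordinate is $0$, it provides such a vector. Otherwise, a null vector of the smaller matrix satisfies (17) also for $i=k$, by symmetry.

Normalize $p(x)=\sum p_jx^j$ to be monic, of degree $d\le k-1$. The equations with $i\le k-d$ involve only fixed moments. They say that $p$ is orthogonal to $1,\dots,x^{k-d}$ under a positive member of $\mathscr L$. This forces $k-d<d$, and imposes $k-d+1$ independent conditions on the $d$ free coefficients of $p$. The other equations express $m_{k+1},\dots,m_{k+d}$ as polynomials in these coefficients, leaving $k-d$ moments free. The dimension is therefore at most

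$$(2d-k-1)+(k-d)=d-1\le k-2.$$

Hence $\rho(\mathscr L)=k$.

Finally, fix $k$ points at which the vectors $g(x)$ of this example are independent, and eliminate the corresponding coordinates of $v$. For general $g$, the coefficients of $\Delta$ in the remaining coordinates are then rational functions of $g$. The forms of degree $k$ that are reducible or zero constitute an algebraic set, and our example lies outside it. So $\Delta$ is irreducible for almost every $g$. ∎

### 2.5. Proof of Theorem 3

Clearly (b) implies (a), and Theorem 2 shows that (a) implies (c). Fix a positive $P^\circ\in\mathscr L$.

*(c) implies (d).* Choose $g$ with $G(P^\circ)=\mathrm{Id}$. Write $\Delta=\prod\lambda_i$ with linear forms satisfying $\lambda_i(P^\circ)=1$. Evaluating $\Delta(tP^\circ-v)$ shows that the eigenvalues of $G(v)$ are the numbers $\lambda_i(v)$. Motzkin and Taussky [10] proved that two Hermitian matrices $A,B$ commute if their eigenvalues $\alpha_i,\beta_i$ can be ordered so that every $sA+tB$ has the eigenvalues $s\alpha_i+t\beta_i$. Thus the matrices $G(v)$, $v\in V$, commute, and one orthogonal change of basis diagonalizes them all.

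*(d) implies (b).* Let $\mathscr X_i$ be the support of $g_i$. On this set the single constraint $g_i$ is in general position, so Section 2.3 provides a scheme for it with one copy. Extend its auxiliary variables by a dummy value outside $\mathscr X_i$, and its balancing constraints by $0$. These constraints still define conditional families. Concatenate the $k$ chains and the $k$ lists of projections.

At a positive $P\in\mathscr L$, the linearization of the $i$th portion annihilates $g_i$, since the computation takes place under $P$ conditioned on $\mathscr X_i$. It fixes every function of $x$ orthogonal to $g_i$, since the conditional means of its constraints are multiples of $g_i$. By (d), the whole cycle annihilates $g_1,\dots,g_k$. The rest of the proof of Theorem 1 applies, with constants depending on $P^*$.

*(d) implies (e).* Let $E$ be the span of the $g_i$, which is the constraint space of $\mathscr L$. Put $\lambda_i(P)=\mathsf E_Pg_i^2$, and normalize so that $\lambda_i(P^\circ)=1$. Group the indices into classes on which $\lambda_i$ is the same.

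For $i\ne j$ we have $g_ig_j\in E$, say $g_ig_j=\sum_lc_{ij}^lg_l$. For distinct $i,j,l$,

$$\mathsf E_Pg_ig_jg_l=c_{ij}^l\lambda_l(P)=c_{il}^j\lambda_j(P)=c_{jl}^i\lambda_i(P).$$

Hence $c_{ij}^l=0$ unless all three indices belong to one class. This conclusion persists if the basis of any class is replaced by another $P^\circ$-orthonormal basis of its span.

Suppose that a class consists of $g_1,\dots,g_s$, $s\ge2$, with span $E'$. Then $g_ig_j\in E'$ for distinct $i,j\le s$. Using the pair $(g_i\pm g_j)/\sqrt2$ gives also $g_i^2-g_j^2\in E'$. Therefore $E''=E'+\mathbb Rg_1^2$ contains all products of two members of $E'$.

Modulo $E''$, the product $g_1^2g_j$ equals $g_i(g_ig_j)$ for any $i\le s$ other than $j$, and so belongs to $E''$. It follows that $g_1^4\in E''$ too. Thus $E''$ is an algebra, and is spanned by the indicators of disjoint sets $C_0,\dots,C_s$. Its members with $P^\circ$-mean $0$ form $E'$. Replace the basis of $E'$ by the normalized versions of the orthogonal functions

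$$\frac{1_{C_j}}{P^\circ(C_j)}-\frac{1_{C_0\cup\dots\cup C_{j-1}}}{P^\circ(C_0\cup\dots\cup C_{j-1})},\qquad j=1,\dots,s.$$

Each of these is constant on the supports of its predecessors. After treating every class in this way, each pair of distinct basis functions satisfies a relation

$$g_ig_j=\alpha g_i+\beta g_j.$$

If $\alpha=\beta=0$, their supports are disjoint. If $\alpha\ne0=\beta$, then $g_j=\alpha$ on the support of $g_i$. The support of $g_j$ is then strictly larger, since $g_j$ takes both signs. The case $\alpha=0\ne\beta$ is symmetric. If $\alpha\beta\ne0$, the supports coincide, and $\alpha/g_j+\beta/g_i=1$ there.

Let $\mathscr A$ be the collection of supports, and put $s_A=1/g_i$ for one $g_i$ with support $A$. Every basis function with support $A$ is then proportional there to some $1/(s_A-\zeta)$. This is (6).

*(e) implies (d).* The product of two different constraint functions in (6) is a linear combination of them, by partial fractions if they have the same support, and trivially otherwise. They are therefore orthogonal under every $P\in\mathscr L$, and form a basis of $E$. ∎

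## 3. Discussion

The families in Theorem 3 include all those with one constraint. They also include all one-dimensional families, because a form in two variables splits over $\mathbb C$. They do not include the family with prescribed mean and variance on five or more points. For that problem, no admissible scheme with one copy is superlinear. Two copies give quadratic convergence whenever the prescribed values are in general position.

In the variables $\sqrt{P(x)}$, the equations (6) with a fixed $A$ describe confocal cones. Their nesting parallels Kalnins and Miller's description [8] of the separable coordinate systems on the sphere, although we have not used that result.

General position cannot simply be omitted from Theorem 1. Take a family with $\rho(\mathscr L)>1$ and add a point $x_0$ with $g(x_0)=0$. *The enlarged family has no superlinear admissible scheme, with any number of copies.*

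To prove this, call the number of coordinates of $\mathbf x$ different from $x_0$ the *level* of $z$. Apply (16) to $v=\delta_{x_0}+tP$, with $P$ a positive member of the original $V$, and let $t\to0$. Each operator (15) has a limit, in which the inner products are summed only over the lowest level where $\varphi_t$ does not vanish identically.

Consider functions that vanish on level $0$, as $\theta\cdot\gamma$ does. The limit operators preserve this property, and only those with lowest level $1$ can change the values on level $1$. They act there as in (15), with weights linear in $P$. The terms of order $t$ in $\sum\tilde v\varphi_t=0$ show that each $\varphi_t$ has sum $0$ for these weights. The argument following (16) now applies on level $1$ with linear denominators, and would give $\rho(\mathscr L)=1$.

Finally, suppose that $\mathscr L$ contains the empirical distribution of a sample. Then $P^*$ is the maximum likelihood estimate in the model (2), and $I(P^*\|P_n)$ is the shortfall of the log-likelihood per observation. Under general position, Theorem 1 gives a fixed sequence of steps of the form (3) that never lowers the likelihood from one cycle to the next and has the same local order as Newton's method. The extension and the cycle are very large, however, and no computational advantage over Newton's method is claimed. For families in general position with $1<\rho(\mathscr L)<k$, our results place the least number of copies between $\rho(\mathscr L)$ and $k$ without determining it.
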